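# A GAP THEOREM FOR ENTRY POINTS AND GENERIC LIMITS TO THE REGULARITY OF OPTIMAL CONTROLS FOR THE HEAT EQUATION WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed linear-quadratic control of the heat equation in two and three dimensions, with a smooth subharmonic lower bound on the state and without control constraints. Christof and Vexler proved that the optimal control belongs to $L^\infty((0,T)\times\Omega)\cap L^2(0,T;H^1_0(\Omega))$ and that linear finite elements approximate it with spatial order one, up to logarithms. We show that these results leave little room for improvement even for generic data. For an open and dense set of desired states in $C([0,T];L^2(\Omega))$, either the state constraint can be dropped without changing the solution, or the optimal control is discontinuous. In the second case, and in two dimensions, the control is not in $L^1(0,T;H^{1+s}(\Omega))$ for any $s>0$, and piecewise polynomials of fixed degree on quasi-uniform meshes cannot approximate it in $L^2$ better than $c\,h|\ln h|^{-2-\varepsilon}$. The density statement rests on a gap theorem that holds for all bounded desired states: at a point where the multiplier sets in, either the difference of state and bound has a positive definite spatial Hessian, or the multiplier vanishes to an order strictly above a critical one.

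**Mathematics Subject Classification.** 35K05, 35R35, 49K20, 49N60, 65N15.

*Keywords and phrases:* Optimal control, heat equation, state constraints, entry point, generic property, finite element method, lower error bound.

## 1. INTRODUCTION

This paper is concerned with the limits of the regularity theory for the problem

$$
\left.\begin{aligned}
\text{Minimize}\quad&\frac12\|y-y_D\|_{L^2(Q)}^2+\frac\nu2\|u\|_{L^2(Q)}^2\\
\text{w.r.t.}\quad&u\in L^2(Q),\quad y\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\\
\text{s.t.}\quad&\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y(0)=y_0,\\
\text{and}\quad&y\ge\psi\ \text{ in }Q.
\end{aligned}\right\}\tag{P}
$$

Here, $Q=(0,T)\times\Omega$ with $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and $\psi$ is a smooth subharmonic function that lies strictly below the initial and boundary data, for instance a suitable constant. The precise setting is given in Assumption 2.1.

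Christof and Vexler [5] showed that the solution of (P) satisfies

$$
\bar u\in L^\infty(Q)\cap L^2(0,T;H_0^1(\Omega))\tag{1.1}
$$

for every $y_D\in L^\infty(0,T;L^2(\Omega))$. Under standard mesh conditions, they deduced for the dG(0)-cG(1)-discretization that

$$
\|\bar u-\bar u_{kh}\|_{L^2(Q)}\le C|\ln k|^{3/2}|\ln h|^3\,(k^{1/2}+h).\tag{1.2}
$$

We prove that there is an open and dense subset of $C([0,T];L^2(\Omega))$ on which the following alternative holds (Corollary 6.3). Either $\bar u$ also solves (P) without the state constraint, or:

- $\bar u$ has no continuous representative;
- if $d=2$, then $\bar u$ belongs to none of the spaces $L^1(0,T;H^{1+s}(\Omega))$, $s>0$, and $L^1(0,T;W^{1,q}(\Omega))$, $q>2$;
- if $d=2$, then $\|\bar u-\bar u_{kh}\|_{L^2(Q)}\ge c_\varepsilon h|\ln h|^{-2-\varepsilon}$ for every $\varepsilon>0$ and all small $h$, regardless of the time steps. The same bound holds for any fixed polynomial degree and any quasi-uniform family of meshes.

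Some background explains why the question of genericity arises. The estimate (1.2) builds on [6, 9] and on the elliptic analysis of Casas, Mateos and Vexler [4]. Several experiments in ([5], Sect. 4.1) show orders above one in $h$, so one might expect that the worst case requires special data. Related problems point in the same direction. For strictly convex control of ordinary differential equations with regular first-order state constraints, optimal controls are Lipschitz [11]. The stationary version of (P) is a biharmonic obstacle problem, and Caffarelli and Friedman [2] proved that solutions of the latter are $C^2$ in the plane, although without an a priori modulus of continuity. (For two obstacles, $C^2$-regularity can fail [3].) For the classical obstacle problem, generic data give better regularity than arbitrary data [7].

The behavior of (P) is different because the constraint is inactive at $t=0$. The multiplier must therefore set in somewhere, at what we call an *entry point*. We show that the three properties above hold whenever the spatial Hessian of $\bar y-\psi$ at such a point is positive definite.

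To pass from examples to a generic statement, one also has to control all degenerate entry points, without any information on the shape of the contact set. This is done in Theorem 3.5, the central result of the paper. It states that, for bounded $y_D$, the function $\bar y-\psi$ vanishes before a degenerate entry point to a parabolic order strictly larger than $4-d/2$. This is exactly the order above which a perturbation of $y_D$ that is small in $L^\infty(0,T;L^2(\Omega))$ can create an earlier, nondegenerate entry point. We know of no earlier version of this gap theorem or of the density statement.

Three ingredients of the proofs are known. Eliminating the control leads to the operator $\Delta^2-\partial_t^2$, as in [10]. Representing the solution as a potential and using the sign of difference quotients at contact points goes back to the theory of the biharmonic obstacle problem [2, 8]. Finally, we use the action of the fractional Laplacian on powers on a half-line, cf. [1]. The additional observation is that certain averaged time differences of the fundamental solution of $\Delta^2-\partial_t^2$ are nonnegative on a whole half-space as soon as they are nonnegative on the time axis.

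The paper is organized as follows. Section 2 recalls the optimality system and derives the potential representation. Section 3 proves the gap theorem, and Section 4 describes nondegenerate entry points. Section 5 shows that these are generic. Section 6 contains the lower bound for finite elements and the summary of our results. The kernel estimates are collected in the appendix.

### 1.1. Remarks on the notation

Points of $\mathbb R^{1+d}$ are written $X=(t,x)$, $X'=(t',x')$, and so on. We set

$$
\rho(X):=\max(|t|^{1/2},|x|),\qquad Q_r(X):=\{X'\mid\rho(X'-X)<r\},\qquad X/r:=(t/r^2,x/r),
$$

and $Q_r:=Q_r(0)$. The function $\rho$ satisfies the triangle inequality. The symbols $\nabla$ and $\nabla^2$ refer to the spatial variables, and $(\cdot,\cdot)$ and $\|\cdot\|$ to $L^2(Q)$. We abbreviate

$$
B:=\partial_t-\Delta,\quad B^*:=-\partial_t-\Delta,\quad L:=B^*B=\Delta^2-\partial_t^2,\quad \mathcal Y:=L^\infty(0,T;L^2(\Omega)),\quad \alpha_0:=1-\frac d4 .
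$$

The heat kernel is $\Gamma(t,x):=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$ for $t>0$, and $\Gamma(t,x):=0$ for $t\le0$. The positive constants $c,C$ may change from line to line.

## 2. PROBLEM STATEMENT AND PRELIMINARY RESULTS

We work in the setting of ([5], Assumption 4.1) and additionally require interior smoothness of the bound.

**Assumption 2.1** (Standing assumptions).

- $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $T,\nu>0$.
- $y_0\in H_0^1(\Omega)\cap W^{2,\infty}(\Omega)$ and $y_D\in\mathcal Y$.
- $\psi\in W^{2,\infty}(\Omega)\cap C^4(\Omega)$ is subharmonic, and $\psi<\min(0,y_0)$ on $\overline\Omega$.

Only $y_D$ will be varied. Let

$$
W:=\{v\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega))\cap C(\overline Q)\mid v(0)=0\}.
$$

**Proposition 2.2** (Optimality system; [5], Example 3.9 and Lemma 4.5). *The problem (P) has a unique solution $\bar u$. It satisfies (1.1), and its state $\bar y$ belongs to $y_0+W$. There is a unique finite nonnegative measure $\mu$, supported in the contact set $\mathcal C:=\{X\in\overline Q\mid\bar y=\psi\}$, such that*

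$$
\nu(B\bar y,Bv)+(\bar y-y_D,v)=\nu\int v\,d\mu\qquad\forall v\in W.\tag{2.1}
$$

The multiplier of [5] is $\nu\mu$, and the adjoint state is $-\nu\bar u$. The set $\mathcal C$ is a compact subset of $(0,T]\times\Omega$. Throughout, we write

$$
z:=\bar y-\psi\ge0 .
$$

If two triples $(y^i,\mu^i,y_D^i)$ with $y^i\in y_0+W$ and $\mu^i\ge0$ satisfy (2.1), then

$$
\nu\|B(y^1-y^2)\|^2+\|y^1-y^2\|^2=(y_D^1-y_D^2,y^1-y^2)+\nu\int(y^1-y^2)\,d(\mu^1-\mu^2).\tag{2.2}
$$

The last integral is nonpositive if $y^1=\psi\le y^2$ on $\operatorname{supp}\mu^1$ and $y^2=\psi\le y^1$ on $\operatorname{supp}\mu^2$. Hence (2.1), feasibility and the support condition characterize the solution. Moreover, $\mu=0$ holds if and only if $\bar u$ solves the problem without the state constraint.

**Lemma 2.3** (Dependence on the desired state). *Let $y_D^n\to y_D$ in $\mathcal Y$. Then $\bar y^n\to\bar y$ in $\mathcal Y$, and $\mu^n\to\mu$ weakly-$\star$. Every accumulation point of a sequence $X_n\in\mathcal C^n$ belongs to $\mathcal C$.*

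*Proof.* By (2.2), we have $\bar u^n\to\bar u$ in $L^2(Q)$ and thus $\bar y^n\to\bar y$ in $\mathcal Y$.

Let $0\le\phi\in C_c^\infty(Q)$, and let $v\in W$ solve $Bv=\phi$. Then $v\ge0$. Further, $\|v\|_{L^1(0,T;L^2(\Omega))}\le C\|\phi\|_{L^1(Q)}$, since the heat semigroup maps $L^1$ to $L^2$ with norm at most $Ct^{-d/4}$. Testing (2.1) with $v$ therefore gives $\bar u^n\ge-C$ uniformly in $n$.

Consequently, $(\bar u-\bar u^n)^+$ is bounded in $L^\infty(Q)$ and tends to zero in $L^4(Q)$. Comparison with the heat potential yields

$$
\bar y-\bar y^n\le C\|(\bar u-\bar u^n)^+\|_{L^4(Q)}\to0\quad\text{on }\overline Q .
$$

Thus $z(X_n)\to0$, which proves the last claim. In particular, for large $n$, the supports of the $\mu^n$ lie in a fixed compact subset of $(0,T]\times\Omega$. Testing (2.1) with functions in $C_c^\infty((0,T]\times\Omega)$ now gives the boundedness and the convergence of $\mu^n$. $\square$

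**Lemma 2.4** (No mass at the final time). *It holds $\mu(\{T\}\times\Omega)=0$.*

*Proof.* Let $m(\tau):=\|\bar u\|_{L^2((T-\tau,T)\times\Omega)}$. The control $\bar u\,\mathbf 1_{\{t<T-\tau\}}$ is admissible by the maximum principle, because $\Delta\psi\ge0$. Its state differs from $\bar y$ by at most $\tau^{3/2}m(\tau)$ in $L^1(0,T;L^2(\Omega))$. The variational inequality for $\bar u$ gives $\nu m(\tau)^2\le C\tau^{3/2}m(\tau)$.

Now test (2.1) with $(1-(T-t)/\tau)^+\phi(x)$, where $0\le\phi\in C_c^\infty(\Omega)$ equals one on the spatial projection of $\mathcal C$. This gives $\mu(\{T\}\times\Omega)\le C\tau^{-1/2}m(\tau)+C\tau\le C\tau$. $\square$

**Definition 2.5** (Entry points). If $\mu\ne0$, let $t_0$ be the smallest time occurring in $\operatorname{supp}\mu$. The points $(t_0,x_0)\in\operatorname{supp}\mu$ are the *entry points*. If $\mu=0$, set $t_0:=T$. In both cases, $\mathcal C_0:=\mathcal C\cap\{t\le t_0\}$.

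By Lemma 2.4, entry points lie in the open cylinder $Q$. To study them, we use the function

$$
F(t,x):=\frac12\int_0^\infty\Big(\Gamma(s,x)\mathbf 1_{\{s>|t|\}}-\Gamma(s,0)\mathbf 1_{\{s>1\}}\Big)\,ds .
$$

It is even in $t$, radial in $x$, and decreasing in $|t|$ and $|x|$. It is smooth away from the origin and tends to $+\infty$ at the origin. We have

$$
\partial_tF=-\tfrac12\operatorname{sgn}(t)\Gamma(|t|,x),\qquad \Delta F=-\tfrac12\Gamma(|t|,x),\qquad BF=\Gamma(-t,x),\qquad LF=\delta_0.\tag{2.3}
$$

For fixed $r>0$, the difference $F(X/r)-r^{d-2}F(X)$ is constant. Together with the monotonicity, this gives

$$
|\partial_t^j\nabla^lF|\le C_{j,l}\,\rho^{2-d-2j-l}\quad(j+l\ge1),\qquad -C\ln(2+\rho)\le F\le C|t|^{-1/2},\tag{2.4}
$$

and $|F|\le C\rho^{1-d}$ on bounded sets.

**Lemma 2.6** (Potential representation). *Let $V:=F*\mu$ and $R:=z-V$. The measure $\mu$ has no atoms in $Q$, and $V$ and $\nabla V$ are continuous in $Q$. Let $K\subset Q$ be compact and $0<\beta<\alpha_0$. Then $R,\nabla R,\partial_tR,\nabla^2R$ are continuous and bounded by $C$ on $K$, and*

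$$
|\partial_tR(X)-\partial_tR(X')|+|\nabla^2R(X)-\nabla^2R(X')|\le C\rho(X-X')^{2\beta}\qquad\forall X,X'\in K.\tag{2.5}
$$

*The constant depends on $y_D$ only through upper bounds for $\|y_D\|_{\mathcal Y}$, $\|\bar y\|_{\mathcal Y}$ and $\mu(\overline Q)$. Near $K$, we have $R=F*f+S$, where $S$ is smooth and $f$ has compact support. If $y_D$ is bounded, so is $f$.*

*Proof.* Testing (2.1) with a cut-off function and using $\bar u\in L^\infty(Q)$ gives $\mu(Q_r(X))\le Cr^d$ whenever $Q_{2r}(X)\subset Q$. Thus $\mu$ has no atoms, and the integral of $\rho(\cdot-X)^{1-d}$ over $Q_r(X)$ is $O(r)$, locally uniformly in $X$. This proves the continuity of $V$ and $\nabla V$.

By (2.1), we have $LR=\nu^{-1}(y_D-\bar y)-\Delta^2\psi$ in $Q$. Let $f\in\mathcal Y$ be this function multiplied by a cut-off that equals one near $K$. Then $S:=R-F*f$ solves $LS=0$ near $K$. Since the fundamental solution is smooth away from the origin, $S$ is smooth there, and its derivatives on $K$ are controlled by $\|S\|_{L^1(Q)}$.

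If $G$ denotes $\partial_tF$ or an entry of $\nabla^2F$, then (2.4) gives

$$
|G(Z)-G(Z')|\le C\rho(Z-Z')^{2\beta}\big(\rho(Z)^{-d-2\beta}+\rho(Z')^{-d-2\beta}\big).
$$

The function $t\mapsto\|\rho(t,\cdot)^{-d-2\beta}\|_{L^2(\mathbb R^d)}=C|t|^{-d/4-\beta}$ is locally integrable because $\beta<\alpha_0$. This proves (2.5) for $F*f$. The bounds and the continuity of the lower-order terms follow in the same way. $\square$

## 3. GROWTH ESTIMATES AND THE GAP THEOREM

We call a measurable function $w$ on $\mathbb R$ a *weight* if $0\le w(s)\le C(1+|s|)^{-2}$, and we define

$$
N_w(t,x):=\int_{\mathbb R}\big(F(t,x)-F(t-s,x)\big)w(s)\,ds,\qquad (t,x)\ne0.
$$

The sign of these kernels is studied in Appendix A. They enter through the following consequence of $z\ge0$.

**Lemma 3.1** (Basic inequality at contact points). *Let $K\subset Q$ be compact and $0<\alpha<\alpha_0$. Let $w$ be a weight with $w(s)\le A|s|^{-2-\alpha}$ and $\int s\,w(s)\,ds=0$. Then*

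$$
\int N_w\big((X'-X)/r\big)\,d\mu(X')\le CA\,r^{d+2\alpha}\qquad\forall X\in\mathcal C\cap K,\ r>0,
$$

*where $C$ depends on $y_D$ as in Lemma 2.6.*

*Proof.* Fix $\beta\in(\alpha,\alpha_0)$. We claim that

$$
V(t,x)-V(t+s,x)\le s\,\partial_tR(X)+C\min(|s|^{1+\beta},|s|)\qquad\forall s\in\mathbb R.\tag{3.1}
$$

For small $|s|$, the relations $z(X)=0\le z(t+s,x)$ bound the left side by $R(t+s,x)-R(X)$, and (2.5) applies. For the other $s$, use $V(X)=-R(X)$ and the lower bound for $F$ in (2.4).

By scaling and Fubini's theorem, the integral in the lemma equals

$$
r^{d-2}\int_{\mathbb R}\big(V(t,x)-V(t+r^2s,x)\big)w(s)\,ds .
$$

Insert (3.1). The linear term integrates to zero, and the remainder is at most

$$
CAr^{d-2}\int_{\mathbb R}\min(|r^2s|^{1+\beta},|r^2s|)\,|s|^{-2-\alpha}ds=CAr^{d+2\alpha}.\qquad\square
$$

**Proposition 3.2** (Growth of the multiplier). *Let $K\subset Q$ be compact and $0<\alpha<\alpha_0$. Then*

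$$
\mu(Q_r(X))\le Cr^{d+2\alpha}\qquad\forall X\in\mathcal C_0\cap K,\ r>0,\tag{3.2}
$$

*where $C$ depends on $y_D$ as in Lemma 2.6.*

*Proof.* Apply Lemma 3.1 with the weight $w_\alpha$ of Lemma A.2. Its kernel is nonnegative for nonnegative times and at least one near the origin, and $\mu$ is supported in $\{t'\ge t\}$. $\square$

In particular, $\rho(\cdot-X)^{-d-2\alpha}$ is $\mu$-integrable for all $\alpha<\alpha_0$ and $X\in\mathcal C_0\cap Q$. The next definition therefore makes sense.

**Definition 3.3** (Nondegeneracy). For $X\in\mathcal C_0\cap Q$, let

$$
H(X):=\nabla^2R(X)+\int\nabla^2F(X'-X)\,d\mu(X')=\lim_{s\searrow0}\nabla^2z(t-s,x).\tag{3.3}
$$

We call $X$ *nondegenerate* if $H(X)$ is positive definite, and *degenerate* otherwise.

The second equality in (3.3) follows from dominated convergence. For $|\xi|^2\le|s|$, we introduce the Taylor remainder

$$
E(s,\xi;X):=F(X)-s\,\partial_tF(X)+\tfrac12\xi^\top\nabla^2F(X)\xi-\tfrac12\sum_\pm F(t-s,x\pm\xi).
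$$

It scales according to $E(s,\xi;X)=r^{2-d}E(s/r^2,\xi/r;X/r)$. With $\rho=\rho(X)$, it satisfies

$$
|E(s,\xi;X)|\le\begin{cases}Cs^2\rho^{-d-2}&\text{if }4|s|\le\rho^2,\\ C\big(|s|\rho^{-d}+\rho^{3-d}|t-s|^{-1/2}\big)&\text{if }4|s|>\rho^2.\end{cases}\tag{3.4}
$$

Indeed, it suffices to consider $\rho=1$. The first line is then Taylor's formula, in which the terms that are odd in $\xi$ cancel, and the second follows from (2.4). If $s<0\le t$, the segment from $X$ to $(t-s,x)$ does not approach the origin, so that

$$
|E(s,0;X)|\le C\min(|s|\rho^{-d},s^2\rho^{-d-2})\le C|s|^{1+\alpha}\rho^{-d-2\alpha}\qquad\forall\alpha\in[0,1].\tag{3.5}
$$

**Lemma 3.4** (Expansion at entry points). *Translate an entry point to the origin, and let $H:=H(0)$. Then*

$$
b:=\partial_tR(0)-\int\partial_tF\,d\mu=0 .
$$

*If $y_D\in L^\infty(Q)$, then, for $|\xi|^2\le|s|$ and $s\to0$,*

$$
\frac12\sum_\pm z(s,\pm\xi)=\frac12\xi^\top H\xi-\int E(s,\xi;X)\,d\mu(X)+O(|s|^{7/4}).\tag{3.6}
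$$

*Proof.* From $z=V+R$ and $z(0)=0$, we obtain

$$
\frac12\sum_\pm z(s,\pm\xi)=bs+\frac12\xi^\top H\xi-\int E(s,\xi;\cdot)\,d\mu+\omega(s,\xi),\tag{3.7}
$$

where

$$
\omega(s,\xi):=\frac12\sum_\pm R(s,\pm\xi)-R(0)-s\,\partial_tR(0)-\frac12\xi^\top\nabla^2R(0)\xi .
$$

Fix $\alpha\in(0,\alpha_0)$. Then $\omega(s,0)=O(|s|^{1+\alpha})$. For $s<0$, (3.5) gives $0\le bs+O(|s|^{1+\alpha})$, and hence $b\le0$. For small $s>0$, we get

$$
-bs\le\int|E(s,0;\cdot)|\,d\mu+Cs^{1+\alpha}.
$$

By (3.4), $\int_0^\infty|E(s,0;X)|s^{-2-\alpha}ds\le C\rho(X)^{-d-2\alpha}$. Thus the right side, multiplied by $s^{-2}$, is integrable near zero. This forces $b=0$.

If $y_D$ is bounded, write $R=F*f+S$ as in Lemma 2.6. Then $\omega(s,\xi)=-\int E(s,\xi;X)f(X)\,dX+O(s^2)$, and integrating (3.4) shows that this is $O(s^2|\ln|s||)$. $\square$

The exponents in (3.2) approach $d+2\alpha_0=2+d/2$. At degenerate entry points, this threshold is exceeded by a fixed amount.

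**Theorem 3.5** (Gap theorem). *There is an $\varepsilon_0\in(0,1/4)$, depending only on $d$, with the following property. If $y_D\in L^\infty(Q)$ and $X_0=(t_0,x_0)$ is a degenerate entry point, then, for all small $r>0$,*

$$
\mu(Q_r(X_0))\le Cr^{2+d/2+2\varepsilon_0}\qquad\text{and}\qquad z(t_0-r^2,x_0)\le Cr^{4-d/2+2\varepsilon_0}.
$$

*Proof.* Let $X_0=0$, and choose a unit vector $e$ with $e^\top He\le0$. For $\ell\in[0,1]$ and $s>0$, put $E_\ell(s;X):=E(s,\ell\sqrt s\,e;X)$. Then

$$
\int E_\ell(s;X)\,d\mu(X)\le C\min(s^{7/4},s)\qquad\forall s>0.\tag{3.8}
$$

For small $s$, this follows from (3.6) and $z\ge0$. For the other $s$, it follows from (2.4) and $\int\rho^{-d}d\mu<\infty$. We will combine these inequalities into one whose kernel is strictly positive.

*Step 1: Time differences.* Let $\Sigma:=\{X\mid\rho(X)=1,\ t\ge0\}$ and

$$
M_\ell(X):=\int_0^\infty E_\ell(s;X)\,s^{-2-\alpha_0}ds .
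$$

By (3.4), the integrands are uniformly integrable for $X\in\Sigma$, so $M_\ell$ is continuous on $\Sigma$. We claim that

$$
M_0(1,0)\ge0\qquad\text{and}\qquad M_0>0\ \text{ on }\Sigma\setminus\{(1,0)\}.\tag{3.9}
$$

For $\delta\in(0,1]$, let $w^\delta(s):=\delta^{-2-\alpha_0}w_{\alpha_0}(s/\delta)$, with $w_{\alpha_0}$ from Lemma A.2. Since the first moment of $w^\delta$ vanishes, we have $N_{w^\delta}(X)=\int E(s,0;X)w^\delta(s)\,ds$. By dominated convergence, this tends to $\alpha_0(1+\alpha_0)M_0(X)$ as $\delta\to0$.

Lemma A.2 and scaling give $N_{w^\delta}(t,0)\ge0$ for $t>0$. The function $g$ associated with $w^\delta$ in Lemma A.1 satisfies $|g(s)|=\alpha_0(\delta+s)^{-1-\alpha_0}\ge\alpha_0(1+s)^{-1-\alpha_0}$ for $s>0$. Hence, for $t\ge0$ and $x\ne0$, (A.2) bounds $N_{w^\delta}(t,x)$ from below by a positive number independent of $\delta$. This proves (3.9).

*Step 2: The degenerate direction.* At the remaining point $(1,0)$, we have

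$$
\frac{(E_\ell-E_0)(s;(1,0))}{\ell^2}=\frac s2\,\partial_e^2F(1,0)+\frac{F(1-s,0)-F(1-s,\ell\sqrt s\,e)}{\ell^2}.
$$

For $s\le1/2$, the right side is $O(s^2)$ uniformly in $\ell$. For $s>1/2$, its first term is integrable against $s^{-2-\alpha_0}$. Its second term is nonnegative and, by (2.3), converges to $s\,\Gamma(|1-s|,0)/(4d)$ as $\ell\to0$. This limit is not integrable at $s=1$, because $d\ge2$.

By Fatou's lemma and (3.9), we can fix $\ell>0$ with $M_\ell(1,0)>0$. By (3.9) and compactness, there are then $\eta,c_0>0$ such that

$$
M_0+\eta M_\ell\ge2c_0\quad\text{on }\Sigma .
$$

By rotational symmetry, $\ell$, $\eta$ and $c_0$ depend only on $d$.

*Step 3: Perturbation of the exponent.* Put $\mathcal E:=E_0+\eta E_\ell$. By (3.4), we can choose $\varepsilon_0\in(0,1/4)$ so small that

$$
\sup_{X\in\Sigma}\int_0^\infty|\mathcal E(s;X)|\,\big(\max(s,1/s)^{\varepsilon_0}-1\big)s^{-2-\alpha_0}ds\le c_0 .
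$$

For $\delta>0$, let $m_\delta(s):=s^{\varepsilon_0}\max(s,\delta)^{-2\varepsilon_0}$. Then

$$
\left|\frac{m_\delta(\rho^2s)}{m_\delta(\rho^2)}-1\right|\le\max(s,1/s)^{\varepsilon_0}-1\qquad\forall\rho,s>0 .
$$

Scaling to $\Sigma$ therefore gives, for $X\ne0$ with $t\ge0$ and $\rho=\rho(X)$,

$$
\int_0^\infty\mathcal E(s;X)\,m_\delta(s)\,s^{-2-\alpha_0}ds\ge c_0\,\rho^{-d-2\alpha_0}m_\delta(\rho^2).
$$

The same integral with $|\mathcal E|$ in place of $\mathcal E$ is at most $C\rho^{-d-2\alpha_0}m_\delta(\rho^2)\le C_\delta\rho^{-d-2(\alpha_0-\varepsilon_0)}$. This is $\mu$-integrable by Proposition 3.2, so Fubini's theorem applies. Using (3.8) and $m_\delta(s)\le s^{-\varepsilon_0}$, we find

$$
c_0\int\rho^{-d-2\alpha_0}m_\delta(\rho^2)\,d\mu\le C\int_0^\infty\min(s^{7/4},s)\,s^{-2-\alpha_0-\varepsilon_0}ds .
$$

The right side is finite because $\alpha_0+\varepsilon_0<3/4$, and it does not depend on $\delta$. Monotone convergence yields

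$$
\int\rho^{-d-2(\alpha_0+\varepsilon_0)}d\mu<\infty .
$$

This implies the first assertion. The second follows from (3.6) with $s=-r^2$ and $\xi=0$, together with (3.5) for $\alpha=\alpha_0+\varepsilon_0$. $\square$

## 4. SINGULARITIES AT NONDEGENERATE ENTRY POINTS

In this section, $y_D\in\mathcal Y$ is arbitrary and $X_0$ is a nondegenerate entry point, which we translate to the origin. We write $H:=H(0)$, denote its smallest eigenvalue by $\lambda_1>0$, and fix $\alpha\in(0,\alpha_0)$. For small $a>0$, let

$$
\mu_a:=\mu|_{Q_{2a}},\qquad R_a:=z-F*\mu_a,\qquad D_a(X,r):=\int\frac{d\mu_a(X')}{\rho(X'-X)^{d-1}\big(\rho(X'-X)+r\big)} .
$$

For $X\in Q_a$, the function $D_a(X,\cdot)$ is continuous and nonincreasing on $(0,\infty)$ and vanishes at infinity. From (2.5), (3.2), (3.3) and $b=0$, we obtain on $Q_a$

$$
|\partial_tR_a|+|\nabla^2R_a-H|\le Ca^{2\alpha}+C\int_{\rho<2a}\rho^{-d}d\mu+Ca\int_{\rho\ge2a}\rho^{-d-1}d\mu\le Ca^{2\alpha}.\tag{4.1}
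$$

The next lemma says that the contact set is confined to a paraboloid as long as the potential of $\mu$ is too small to cancel $H$.

**Lemma 4.1** (Confinement of the contact set). *There is a $c_1=c_1(d)>0$ such that the following holds for all small $a$. If $X\ne X'$ belong to $\mathcal C\cap Q_a$ and $D_a(X,\rho(X'-X))\le c_1\lambda_1$, then $|x'-x|^2\le|t'-t|$. In particular,*

$$
|x|^2\le|t|\qquad\text{for all }X\in\mathcal C\text{ close to the origin}.\tag{4.2}
$$

*Proof.* Write $X'-X=(s,\xi)$, and suppose that $r:=|\xi|>|s|^{1/2}$. For $Z\ne0$, we have

$$
F(Z+(s,\xi))-F(Z)-\nabla F(Z)\cdot\xi\ge-\frac{C_dr^2}{\rho(Z)^{d-1}(\rho(Z)+r)} .
$$

For $\rho(Z)\ge2r$, this is Taylor's formula. Otherwise, scale to $r=1$ and use $F(Z+(s,\xi))\ge-C$ and $|F(Z)|+|\nabla F(Z)|\le C\rho(Z)^{1-d}$.

We integrate this inequality against $\mu_a$ and expand $R_a$ by means of (4.1). Since $z(X)=z(X')=0$ and $\nabla z(X)=0$, we obtain

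$$
0\ge\Big(\frac{\lambda_1}2-Ca^{2\alpha}-C_dD_a(X,r)\Big)r^2 .
$$

This is impossible for $c_1:=1/(4C_d)$ and small $a$. Finally, (4.2) follows from $D_a(0,r)\le Ca^{2\alpha}$. $\square$

**Theorem 4.2** (Discontinuity of the optimal control). *There is a $c_2=c_2(d)>0$ such that, at every nondegenerate entry point $X_0$,*

$$
\operatorname*{ess\,lim\,inf}_{X\to X_0}\bar u=u_0:=-\operatorname{tr}H-\Delta\psi(x_0),\qquad \operatorname*{ess\,lim\,sup}_{X\to X_0}\bar u\ge u_0+c_2\lambda_1 .
$$

*Proof.* Define the backward and forward heat potentials

$$
U_a(X):=\int\Gamma(X'-X)\,d\mu_a(X'),\qquad U_a^*(X):=\int\Gamma(X-X')\,d\mu_a(X').
$$

By (2.3) and (4.1),

$$
\bar u=U_a+BR_a-\Delta\psi=U_a+u_0+O(a^{2\alpha})\quad\text{a.e. in }Q_a .
$$

We have $U_a\ge0$, and the mean of $U_a$ over $Q_a$ is at most $Ca^{-d}\mu(Q_{2a})\le Ca^{2\alpha}$. This proves the first assertion.

For the second, let $\eta:=c_2\lambda_1$ with $c_2$ to be chosen. It suffices to exclude, for all small $a$, that $U_a\le\eta$ a.e. in $Q_a$. Suppose that this bound holds. By lower semicontinuity, it then holds everywhere in $Q_a$.

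Let $\mathcal A:=\operatorname{supp}\mu\cap Q_{a/2}$, so that $\mu(\mathcal A)>0$. By (4.2), the set $\mathcal A$ contains all points of $\operatorname{supp}\mu\cap Q_{2a}$ with $t<a^2/4$. Hence only mass in $\mathcal A$ contributes to $U_a^*$ on $\mathcal A$, and

$$
\int_{\mathcal A}U_a^*\,d\mu\le\int_{\mathcal A}U_a\,d\mu\le\eta\,\mu(\mathcal A).
$$

Thus $\mathcal A':=\{X\in\mathcal A\mid U_a^*(X)\le\eta\}$ has positive measure. Fix $X\in\mathcal A'$. Evaluating $U_a$ at $(t-2r^2,x)$ gives

$$
\mu(Q_r(X))\le C_d\,\eta\,r^d\qquad\text{for }r\le a/2.\tag{4.3}
$$

Assume that $D_a(X,r)=c_1\lambda_1$ for some $r>0$. We split the integral defining $D_a(X,r)$ according to $\rho:=\rho(X'-X)$.

- The region $\rho\ge a/2$ contributes at most $Ca^{2\alpha}$, by (3.2).
- The region $\rho<\min(r,a/2)$ contributes at most $C_d\eta$, by (4.3).
- In the region $r\le\rho<a/2$, Lemma 4.1 gives $|x'-x|^2\le|t'-t|$ on $\operatorname{supp}\mu$. There, $\rho^{-d}\le C_d(\Gamma(X'-X)+\Gamma(X-X'))$, so the contribution is at most $C_d\eta$.

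Thus $c_1\lambda_1\le Ca^{2\alpha}+C_d\eta$, which is false for a small $c_2=c_2(d)$ and small $a$.

By continuity, $D_a(X,r)<c_1\lambda_1$ for all $r>0$. Lemma 4.1 now applies to every $X'\in\mathcal C\cap Q_a\setminus\{X\}$, and letting $r\to0$ gives

$$
\int_{Q_a}|t'-t|^{-d/2}d\mu(X')\le c_1\lambda_1 .
$$

Let $\sigma$ be the image of $\mu|_{Q_a}$ under the projection onto the time axis. Since $d\ge2$, it follows that $\sigma([t-\tau,t+\tau])=o(\tau)$. But the points at which a finite measure on $\mathbb R$ has density zero form a null set for that measure. This contradicts $\mu(\mathcal A')>0$. $\square$

In two dimensions, we can quantify the concentration behind this discontinuity. A tube of radius $r$ carries a mass that is only logarithmically small.

**Proposition 4.3** (Concentration in thin tubes). *Let $d=2$ and $\alpha\in(0,1/2)$. There are $a,\kappa>0$ with the following property. For small $r>0$ and $\tau:=(\kappa/|\ln r|)^{1/\alpha}$, there is a time $t_*\ge0$, with $t_*\to0$ as $r\to0$, such that:*

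(i) *$\mu(Q_a\cap\{t_*-\tau\le t\le t_*\})\ge\tau^{1+\alpha}$.*

(ii) *If $X,X'\in\mathcal C\cap Q_a$, $t\le t_*$ and $|t'-t|\le r^2$, then $|x'-x|\le r$.*

*Proof.* Fix a small $a_1$ such that (4.2) holds in $Q_{2a_1}$, and let $\sigma$ be the time projection of $\mu_{a_1}$. For small $\tau>0$, define

$$
t_*:=\inf\{t\mid\sigma([t-\tau,t])\ge\tau^{1+\alpha}\}.
$$

For every $\delta>0$, we have $\sigma([0,\delta])>0$. Hence $[0,\delta]$ contains an interval of length $\tau$ with mass at least $c_\delta\tau$, which exceeds $\tau^{1+\alpha}$ for small $\tau$. Thus $0\le t_*\to0$ as $\tau\to0$.

By upper semicontinuity, $\sigma([t_*-\tau,t_*])\ge\tau^{1+\alpha}$. In view of (4.2), this gives (i) for every fixed $a\le a_1$ and small $\tau$. Moreover,

$$
\sigma([t-\tau,t))\le\tau^{1+\alpha}\qquad\forall t\le t_*.\tag{4.4}
$$

Since $R_{a_1}-R$ is smooth in $Q_{2a_1}$, the proof of Lemma 3.1 also applies to $\mu_{a_1}$ at contact points $X\in Q_{a_1}$. With the weights of Lemma A.3, we obtain for $t\le t_*$, $\tau'\ge\tau$ and $\epsilon\in(0,1]$

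$$
\epsilon^{-1}\mu_{a_1}\big(Q_{c\sqrt{\epsilon\tau'}}(X)\big)\le C(\tau')^{1+\alpha}+C\int_{t'<t}\Big(1+\frac{t-t'}{\tau'}\Big)^{-1-\alpha}d\sigma(t')\le C(\tau')^{1+\alpha},
$$

where the last step uses (4.4). Given $\varrho>0$, choose $\tau':=\max(\tau,\varrho^2/c^2)$ and $\epsilon:=\varrho^2/(c^2\tau')$. This yields

$$
\mu_{a_1}(Q_\varrho(X))\le C\varrho^2(\tau^\alpha+\varrho^{2\alpha}).
$$

Summing over dyadic scales, we get

$$
D_a(X,r)\le Ca^{2\alpha}+C\tau^\alpha|\ln r|
$$

for $r\le a\le a_1$ and $X\in\mathcal C\cap Q_a$ with $t\le t_*$. Here, $C$ is independent of $a$, $r$ and $\tau$.

Choose $a$ so small that Lemma 4.1 applies, and choose $a$ and $\kappa$ such that $Ca^{2\alpha}+C\kappa\le c_1\lambda_1$. If the points in (ii) satisfied $|x'-x|>r$, then Lemma 4.1 would give $|x'-x|^2\le|t'-t|\le r^2$, a contradiction. $\square$

## 5. GENERICITY OF NONDEGENERATE ENTRY POINTS

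We now consider the set

$$
\mathcal G:=\{y_D\in\mathcal Y\mid\text{all points of }\mathcal C_0\text{ lie in }Q\text{ and are nondegenerate}\}.
$$

For $y_D\in\mathcal G$, either $\mu=0$, or entry points exist and all of them are nondegenerate.

**Lemma 5.1** (Continuity of the Hessian). *Let $y_D^n\to y_D$ in $\mathcal Y$, and let $X_n\in\mathcal C_0^n$ converge to $X$. Then $X\in\mathcal C_0$. If $X\in Q$, then $H^n(X_n)\to H(X)$.*

*Proof.* Lemma 2.3 gives $X\in\mathcal C$ and, by the convergence of the multipliers, $\limsup t_0^n\le t_0$. Hence $X\in\mathcal C_0$.

Let $X\in Q$. By Lemma 2.3, the constants in (2.5) and (3.2) are uniform in $n$ near $X$. Since $R^n\to R$ in the sense of distributions, the Arzelà–Ascoli theorem gives $\nabla^2R^n(X_n)\to\nabla^2R(X)$.

Split the kernel in (3.3) with a continuous cut-off at distance $r$ from its pole. The outer integrals converge because $\mu^n\to\mu$ weakly-$\star$. The inner integrals are $O(r^{2\alpha})$ uniformly in $n$, by (3.2). Letting $r\to0$ completes the proof. $\square$

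**Theorem 5.2** (Genericity). *The set $\mathcal G$ is open in $\mathcal Y$. For every $y_D\in L^\infty(Q)$, there are functions $g\in C(\overline Q)$ of arbitrarily small $\mathcal Y$-norm with $y_D+g\in\mathcal G$. In particular, $\mathcal G\cap C([0,T];L^2(\Omega))$ is open and dense in $C([0,T];L^2(\Omega))$.*

*Proof.* Openness follows from Lemma 5.1 and the compactness of $\overline Q$. The last assertion follows from the first two, since $C(\overline Q)$ is dense in $C([0,T];L^2(\Omega))$.

Let $y_D\in L^\infty(Q)$. We will repeatedly use that (2.1) is preserved by the substitution

$$
(\bar y,\mu,y_D)\mapsto(\bar y+\phi,\ \mu,\ y_D+\phi+\nu L\phi),\qquad\phi\in C_c^\infty(Q).\tag{5.1}
$$

*Case 1: $\mu=0$.* Take $0\le\phi\in C_c^\infty(Q)$, $\phi\ne0$, supported before all contact times, and let $v\in W$ solve $Bv=\phi$. Then $v\ge0$, and $v>0$ on $\mathcal C$ by the strong maximum principle. For $\delta>0$, the state $\bar y+\delta v$ is optimal for the desired state $y_D+\delta(v+\nu B^*\phi)$, and its contact set is empty. This desired state belongs to $\mathcal G$.

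*Case 2: $\mu\ne0$ and all entry points are nondegenerate.* Choose $0\le\Phi\in C_c^\infty(Q)$ that vanishes on $\operatorname{supp}\mu$ and is positive on $\mathcal C_0\setminus\operatorname{supp}\mu$. Applying (5.1) with $\delta\Phi$, $\delta>0$, gives a solution with the same multiplier. Its set $\mathcal C_0$ consists of the entry points, and the Hessians there change by $\delta\nabla^2\Phi\ge0$. Again, the new desired state belongs to $\mathcal G$.

*Case 3: There is a degenerate entry point $(t_0,x_0)$.* For small $r$, let $X_r:=(t_0-r^2,x_0)$. Let $0\le\phi\in C_c^\infty(Q_{r/2}(X_r))$ be a parabolically rescaled fixed bump with $\phi(X_r)=1$. Let $\theta\ge0$ be the largest number with $z-\theta\phi\ge0$. Then $\theta\le z(X_r)$, and Theorem 3.5 gives

$$
\theta\,\|\phi+\nu L\phi\|_{\mathcal Y}\le Cr^{4-d/2+2\varepsilon_0}\,r^{d/2-4}=Cr^{2\varepsilon_0}.\tag{5.2}
$$

By maximality, $z-\theta\phi$ has a zero $X_1\in\operatorname{supp}\phi$, and $t_1<t_0$. Its spatial Hessian at $X_1$ exists by Lemma 2.6 and is positive semidefinite.

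Choose $0\le\Phi\in C_c^\infty(Q)$ that vanishes for $t\ge t_0$ and at $X_1$, has a positive definite spatial Hessian at $X_1$, and is positive at all other zeros of $z-\theta\phi$ with $t<t_0$. By (5.1), the function

$$
\tilde y:=\bar y-\theta\phi+\delta\Phi
$$

is the optimal state for some $\tilde y_D$, with multiplier $\mu$. By (5.2), $\tilde y_D$ is arbitrarily close to $y_D$ if first $r$ and then $\delta>0$ are chosen small. The only contact point of $\tilde y$ before $t_0$ is $X_1$, and it is nondegenerate.

It remains to produce multiplier mass near $X_1$. Fix $t_2\in(t_1,t_0)$ and $0\le\phi_1\in C_c^\infty(Q\cap\{t<t_2\})$ with $\phi_1(X_1)>0$. Put

$$
y_D^n:=\tilde y_D-\frac1n(\phi_1+\nu L\phi_1),\qquad \hat y^n:=\tilde y-\frac1n\phi_1 .
$$

The triple $(\hat y^n,\mu,y_D^n)$ satisfies (2.1). Further, $\hat y^n\ge\psi$ for $t\ge t_2$, and $\hat y^n=\psi$ on $\operatorname{supp}\mu$.

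If the multiplier $\mu^n$ belonging to $y_D^n$ vanished on $\{t<t_2\}$, then (2.2) would give $\bar y^n=\hat y^n$. This is impossible, because $\hat y^n$ violates the constraint at $X_1$. Hence $t_0^n<t_2$. By Lemma 5.1, the sets $\mathcal C_0^n$ can accumulate only at $X_1$, and their points are nondegenerate for large $n$. Thus $y_D^n\in\mathcal G$ for large $n$. $\square$

**Example 5.3** (Analytic data). Consider a rescaled version of the second test problem in ([5], Sect. 4.1):

$$
\Omega=(0,1)^2,\quad T=1,\quad y_0=0,\quad\psi=-\tfrac12,\quad y_D=-\gamma\,t\sin(\pi x_1)\sin(\pi x_2),\quad\gamma,\nu>0 .
$$

The unconstrained optimal state is $-\gamma\varphi(t)\sin(\pi x_1)\sin(\pi x_2)$, where $\varphi$ minimizes $\int_0^1(\varphi-t)^2+\nu(\varphi'+2\pi^2\varphi)^2\,dt$ subject to $\varphi(0)=0$. Testing the Euler equation with $\varphi$ gives $\int_0^1t\varphi\,dt>0$, so $\max\varphi>0$. The natural boundary condition $\varphi'(1)=-2\pi^2\varphi(1)$ shows that the maximum is attained only in $(0,1)$.

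For $\gamma_*:=1/(2\max\varphi)$, the unconstrained state is feasible, and all contact points lie in $Q$ and have the Hessian $\frac{\pi^2}2I$. This desired state therefore belongs to $\mathcal G$. For $\gamma>\gamma_*$, the unconstrained state is infeasible, so $\mu\ne0$. Hence there is a nondegenerate entry point for all $\gamma$ in some interval $(\gamma_*,\gamma_*+\delta)$.

## 6. APPLICATION TO FINITE ELEMENT ERROR ESTIMATES

Let $d=2$, and let $\mathcal T_h$ be a quasi-uniform family of conforming triangulations of $\Omega$. For fixed $p\ge0$, let $\mathcal P_h^p$ be the space of all functions that are polynomials of degree at most $p$ on each triangle. Continuity is not required. The discrete controls in (1.2) belong to $L^2(0,T;\mathcal P_h^1)$ for every time grid, see ([5], Prop. 4.4).

**Theorem 6.1** (Lower bound for the approximation error). *Let $d=2$, and suppose that there is a nondegenerate entry point. Then, for every $\varepsilon>0$, there is a $c>0$ such that*

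$$
\inf_{v\in L^2(0,T;\mathcal P_h^p)}\|\bar u-v\|_{L^2(Q)}\ge c\,h\,|\ln h|^{-2-\varepsilon}
$$

*holds for all sufficiently small $h$.*

*Proof.* We construct a test function $\zeta$ that detects the mass found in Proposition 4.3, while $B\zeta$ is orthogonal to $L^2(0,T;\mathcal P_h^p)$.

*Step 1: Discs adapted to the mesh.* There is a $\kappa_0>0$ with the following property. For every $x$ with $\operatorname{dist}(x,\partial\Omega)>2h$, there is a disc with center $x_*$ and radius $\varrho\in[\kappa_0h,h]$ such that $|x-x_*|\le\varrho/4$ and the mesh divides the disc into sectors with apex $x_*$.

To see this, let $\kappa_1h$ be a lower bound for the heights of the triangles. Choose $\kappa_2\le\kappa_1/2$ such that every point of an edge at distance at least $\kappa_1h/8$ from the vertices has distance at least $\kappa_2h$ from the other edges.

- If $x$ is within $\kappa_1h/4$ of a vertex, take this vertex and $\varrho=\kappa_1h$.
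- Otherwise, if $x$ is within $\kappa_2h/4$ of an edge, take the nearest point of this edge and $\varrho=\kappa_2h$.
- In the remaining case, take $x_*=x$ and $\varrho=\kappa_2h/4$.

*Step 2: Spatial test functions.* Fix $\eta\in C_c^\infty([0,1))$ with $\eta=1$ on $[0,1/2]$ and $\int_0^1\eta(s)s^j\,ds=0$ for $j=0,\dots,p+1$. For a disc as above, let $\phi:=\eta(|\cdot-x_*|/\varrho)$.

The mean of a function in $\mathcal P_h^p$ over the circle of radius $s\varrho$ around $x_*$ is a polynomial in $s\in(0,1)$ of degree at most $p$. Moreover, $\int_0^1(s\eta')'\,ds=0$, and

$$
\int_0^1(s\eta')'s^j\,ds=j^2\int_0^1\eta\,s^{j-1}ds=0\qquad(1\le j\le p).
$$

Hence both $\phi$ and $\Delta\phi$ are orthogonal to $\mathcal P_h^p$ in $L^2(\Omega)$.

*Step 3: Following the tube.* Apply Proposition 4.3 with $r:=\kappa_0h/4$. Divide $[t_*-\tau,t_*]$ into intervals $J$ of equal length between $r^2/4$ and $r^2/2$. For each $J$ for which this is possible, choose $(t_J,x_J)\in\operatorname{supp}\mu\cap Q_a$ with $t_J\in J$. Let $\phi_J$ be the function from Step 2 for $x=x_J$, and set

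$$
\zeta(t,x):=\sum_J\chi\Big(\frac{t-t_J}{r^2}\Big)\phi_J(x),
$$

where $0\le\chi\in C_c^\infty((-1,1))$ equals one on $[-1/2,1/2]$. By (4.2) and $t_*\to0$, the support of $\zeta$ lies in $Q_a$ for small $h$.

By Proposition 4.3(ii), we have $\phi_J=1$ at all points of $\operatorname{supp}\mu\cap Q_a$ with $|t-t_J|\le r^2$. Together with (i), this gives

$$
\int\zeta\,d\mu\ge\tau^{1+\alpha}.
$$

The summands of $\zeta$ have bounded overlap in time. Therefore

$$
\|B\zeta\|\le C\tau^{1/2}h^{-1},\qquad\|\zeta\|_{L^1(0,T;L^2(\Omega))}\le C\tau h .
$$

Testing (2.1) with $\zeta$ and using $h=o(\tau^\alpha)$, we obtain

$$
(\bar u,B\zeta)\ge\tau^{1+\alpha}-C\tau h\ge\tfrac12\tau^{1+\alpha}.\tag{6.1}
$$

By Step 2, the left side equals $(\bar u-v,B\zeta)$ for every $v\in L^2(0,T;\mathcal P_h^p)$. Thus

$$
\|\bar u-v\|\ge c\,h\,\tau^{\alpha+1/2}\ge c\,h\,|\ln h|^{-1-1/(2\alpha)} .
$$

Choosing $\alpha$ close to $1/2$ completes the proof. $\square$

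The same test functions rule out higher spatial regularity.

**Corollary 6.2** (Limits of the spatial regularity). *In the situation of Theorem 6.1, $\bar u$ belongs to none of the spaces*

$$
L^1(0,T;C^{0,\gamma}(\overline\Omega)),\quad L^1(0,T;W^{1,q}(\Omega)),\quad L^1(0,T;H^{1+s}(\Omega)),\qquad\gamma\in(0,1],\ q>2,\ s>0 .
$$

*Proof.* At each time, $B\zeta$ is a sum of boundedly many functions that have mean zero, bounded $L^1(\Omega)$-norm, and support of diameter at most $2h$. If $\bar u\in L^1(0,T;C^{0,\gamma}(\overline\Omega))$, it follows that $|(\bar u,B\zeta)|\le Ch^\gamma$. This contradicts (6.1) as $h\to0$. In two dimensions, the other spaces embed into spaces of the first type. $\square$

We can now state the result announced in the introduction.

**Corollary 6.3** (Generic alternative). *Let Assumption 2.1 hold. For all $y_D$ in an open and dense subset of $C([0,T];L^2(\Omega))$, exactly one of the following is true:*

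(i) *The control $\bar u$ solves (P) without the state constraint and is continuous in $Q$.*

(ii) *The control $\bar u$ has an essential discontinuity at every entry point, and there is at least one such point. If $d=2$, then the conclusions of Theorem 6.1 and Corollary 6.2 hold.*

*Proof.* Take the set from Theorem 5.2. If $\mu=0$, then $\bar u=BR-\Delta\psi$ is continuous by Lemma 2.6. Otherwise, apply Theorems 4.2 and 6.1 and Corollary 6.2. $\square$

**Remark 6.4.**

- In case (ii) with $d=2$ and equidistant time steps $k\sim h^2$, the estimate (1.2) and Theorem 6.1 give
$$
c_\varepsilon\,h|\ln h|^{-2-\varepsilon}\le\|\bar u-\bar u_{kh}\|_{L^2(Q)}\le Ch|\ln h|^{9/2}.
$$
The lower bound is compatible with the experimental orders of about $1.5$ in ([5], Table 3). The function $h|\ln h|^{-2}$ has the logarithmic slope $1+2/|\ln h|$, which is about $1.6$ at $h=1/24$.
- The singularities are not caused by rough data. Since the generic set is open and dense, the polynomials that it contains are dense as well.
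- We do not know whether $\mathcal G$ is dense with respect to the norm of $C(\overline Q)$ or stronger norms. We also make no claim about the temporal order in (1.2), or about the optimality of the $H^1$-regularity and of the order $h$ for $d=3$.

## APPENDIX A. POSITIVITY PROPERTIES OF THE KERNELS

For a weight $w$, define $g(s):=\int_{-\infty}^sw$ for $s<0$ and $g(s):=-\int_s^\infty w$ for $s>0$. The first lemma reduces lower bounds for $N_w$ to the time axis.

**Lemma A.1** (Reduction to the axis). *The kernel $N_w$ is continuous away from the origin, and $N_w-\|w\|_{L^1}F$ is bounded near the origin. It holds*

$$
N_w(t,x)=\frac12\int_0^\infty\big(g(t-s)-g(t+s)\big)\Gamma(s,x)\,ds\tag{A.1}
$$

*and*

$$
N_w(t,x)\ge e^{-\frac{|x|^2}{4|t|}}N_w(t,0)+\frac12\int_{|t|}^\infty|g(t+s)|\,\Gamma(s,0)\Big(e^{-\frac{|x|^2}{4s}}-e^{-\frac{|x|^2}{4|t|}}\Big)ds.\tag{A.2}
$$

*For $t=0$ and $x\ne0$, the terms containing $e^{-|x|^2/(4|t|)}$ are omitted.*

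*Proof.* By (2.4), the function $\int F(t-s,x)w(s)\,ds$ is continuous on $\mathbb R^{1+d}$. This gives the first two assertions.

For $x\ne0$, put $\Psi(s):=F(t-s,x)$. Fubini's theorem gives $\int(\Psi(0)-\Psi(s))w(s)\,ds=\int g\Psi'\,ds$, and (A.1) follows from (2.3). The case $x=0$, $t\ne0$ follows by dominated convergence, since $g$ is Lipschitz near $t$ and $d\le3$.

The function $g$ is nondecreasing on each half-line, nonnegative on the left one and nonpositive on the right one. Hence $g(t-s)-g(t+s)$ is nonpositive for $s<|t|$ and at least $|g(t+s)|$ for $s>|t|$. The difference of exponentials in (A.2) changes sign at the same point and in the same direction. Subtracting $e^{-|x|^2/(4|t|)}N_w(t,0)$ from (A.1) thus gives (A.2). $\square$

**Lemma A.2** (A one-sided kernel). *For $0<\alpha\le\alpha_0$, let*

$$
w_\alpha(s):=2\cdot\mathbf 1_{(-1,0)}(s)+\alpha(1+\alpha)(1+s)^{-2-\alpha}\,\mathbf 1_{(0,\infty)}(s).
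$$

*Then $\int s\,w_\alpha\,ds=0$, the kernel $N_{w_\alpha}$ tends to $+\infty$ at the origin, and $N_{w_\alpha}(t,x)\ge0$ for $t\ge0$. If $\alpha<\alpha_0$, then $N_{w_\alpha}(t,0)\ge c(1+t)^{-\alpha-d/2}$ for $t>0$.*

*Proof.* The two parts of $w_\alpha$ have the first moments $-1$ and $1$. By Lemma A.1, it remains to consider $x=0$ and $t>0$.

We have $g=G'$, where $G(s):=((1+s)^+)^2$ for $s\le0$ and $G(s):=(1+s)^{-\alpha}$ for $s>0$. Integration by parts in (A.1) gives

$$
N_{w_\alpha}(t,0)=c\int_0^\infty\frac{2G(t)-G(t-s)-G(t+s)}{s^{1+d/2}}\,ds\qquad(t\ne0).\tag{A.3}
$$

Since $G(s)\le(1+s)^{-\alpha}\mathbf 1_{\{s>-1\}}$, with equality for $s\ge0$, it follows that

$$
N_{w_\alpha}(t,0)\ge c\,I(\alpha)(1+t)^{-\alpha-d/2}\quad(t>0),\qquad I(\alpha):=\mathrm{p.v.}\!\int_{\mathbb R}\frac{1-r^{-\alpha}\mathbf 1_{\{r>0\}}}{|1-r|^{1+d/2}}\,dr .
$$

The function $I$ is concave on $[0,1)$, and $I(0)=2/d$. It thus suffices to verify the classical identity $I(\alpha_0)=0$.

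Put $m:=d/4$, so that $\alpha_0=1-m$. Substituting $1/r$ for $r$ on $(1,\infty)$ gives

$$
I(\alpha_0)=\frac1{2m}+\int_0^1\frac{(1-r^m)(1-r^{m-1})}{(1-r)^{1+2m}}\,dr=\frac1{2m}+\frac1{2m}\left[\frac{(1-r^m)^2}{(1-r)^{2m}}\right]_{r=0}^{r=1}=0.\qquad\square
$$

**Lemma A.3** (A two-scale kernel in the plane). *Let $d=2$ and $0<\alpha<1/2$. There are $c,C>0$ such that, for every $\epsilon\in(0,1]$, there is a weight $w$ with $w(s)\le C|s|^{-2-\alpha}$, $\int s\,w\,ds=0$, and*

$$
N_w\ge\epsilon^{-1}\ \text{ on }Q_{c\sqrt\epsilon}\setminus\{0\},\qquad N_w(t,x)\ge-C(1+|t|)^{-1-\alpha}\,\mathbf 1_{\{t<0\}}\ \text{ for }(t,x)\neq0 .
$$

*Proof.* Let $\tilde w(s):=(1+|s|)^{-2}$. By (A.1) and partial fractions,

$$
N_{\tilde w}(t,0)=\frac1{8\pi}\,\mathrm{p.v.}\!\int_0^\infty\frac1{1+s}\Big(\frac1{s-t}+\frac1{s+t}\Big)ds=\frac{\ln|t|}{4\pi(t^2-1)}>0,
$$

extended continuously to $|t|=1$. By this formula and Lemmas A.1 and A.2, we can fix $A>0$ so large that

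$$
N^*:=A\,N_{w_\alpha}-N_{\tilde w}
$$

tends to $+\infty$ at the origin and satisfies $N^*(t,0)\ge0$ for $t>0$.

For $t<0$, we have $N^*(t,0)\ge-C(1+|t|)^{-1-\alpha}$. On $[-2,0)$, this follows from continuity and the behavior at the origin. For $t<-2$, it follows from the formula for $N_{\tilde w}$ and from (A.3), which there reads $N_{w_\alpha}(t,0)=-c\int_{-1}^\infty G(s)(s-t)^{-2}ds$.

Now define

$$
w(s):=(\epsilon+|s|)^{-2}-(1+|s|)^{-2}+A\,w_\alpha(s).
$$

The difference of the first two terms is even and lies between $0$ and $\min(|s|^{-2},2|s|^{-3})$. Hence $w$ is a weight with the required decay and vanishing first moment. By scaling,

$$
N_w(X)=\epsilon^{-1}N_{\tilde w}(X/\sqrt\epsilon)+N^*(X).
$$

For small $c$, we have $N_{\tilde w}\ge1$ and $N^*\ge0$ on $Q_c\setminus\{0\}$, which proves the first bound. Finally, $N_w(t,0)\ge N^*(t,0)$. Thus the second bound holds on the time axis, and (A.2) extends it to all $x$. $\square$

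## REFERENCES

[1] K. Bogdan, K. Burdzy and Z.-Q. Chen, Censored stable processes. *Probab. Theory Related Fields* **127** (2003) 89–152.

[2] L.A. Caffarelli and A. Friedman, The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* **6** (1979) 151–184.

[3] L.A. Caffarelli, A. Friedman and A. Torelli, The two-obstacle problem for the biharmonic operator. *Pacific J. Math.* **103** (1982) 325–335.

[4] E. Casas, M. Mateos and B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM: COCV* **20** (2014) 803–822.

[5] C. Christof and B. Vexler, New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. *ESAIM: COCV* **27** (2021) 4.

[6] K. Deckelnick and M. Hinze, Variational discretization of parabolic control problems in the presence of pointwise state constraints. *J. Comput. Math.* **29** (2011) 1–15.

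[7] A. Figalli, X. Ros-Oton and J. Serra, Generic regularity of free boundaries for the obstacle problem. *Publ. Math. Inst. Hautes Études Sci.* **132** (2020) 181–292.

[8] J. Frehse, On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* **9** (1973) 91–103.

[9] W. Gong and M. Hinze, Error estimates for parabolic optimal control problems with control and state constraints. *Comput. Optim. Appl.* **56** (2013) 131–151.

[10] W. Gong, M. Hinze and Z. Zhou, Space-time finite element approximation of parabolic optimal control problems. *J. Numer. Math.* **20** (2012) 111–145.

[11] W.W. Hager, Lipschitz continuity for constrained processes. *SIAM J. Control Optim.* **17** (1979) 321–338.
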